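\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\says}{\mathrel{\mathsf{says}}}
\newcommand{\spk}{\Rrightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\grp}[2]{\{#1 : #2\}}
\newcommand{\rn}[1]{\textup{\textsc{#1}}}
\newcommand{\nal}{NAL$_1$}

\title{Nexus Authorization Logic (NAL):\\
A Short Proof of a Corrected Soundness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nexus Authorization Logic (NAL) was given a Kripke semantics and a soundness
theorem by Hirsch and Clarkson [2012]. That theorem is false as stated. A
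corrected theorem is given here with a short proof, after supplying a missing
side condition and fixing conventions on principals and joins. With one
disjunct added to the semantics of delegation, derivations that use neither
groups nor restrictions with parameters are sound in every model. With the
semantics unchanged, the whole logic is sound in a model exactly when the model
satisfies Hirsch and Clarkson's extra axiom and two further conditions.
\end{abstract}

\section{Introduction}

An authorization logic derives access decisions from what principals say and
from who speaks for whom. Nexus Authorization Logic (NAL), due to Schneider et
al.~\cite{SWS}, is a constructive logic of this kind with subprincipals, groups,
and restricted delegation. Hirsch and Clarkson~\cite{HC12} gave a first-order
version, \nal, and stated that it is sound for a Kripke semantics. Their proof,
about 3,000 lines of Coq, omits the delegation cases. It also assumes an axiom,
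which we call \emph{rigidity}: terms keep their values from one world to the
next.

The theorem cannot be proved at its stated strength, because it is false. One
group rule lacks a side condition. Independently, the hand-off rule fails in a
rigid model with two worlds. We therefore supply the side condition, make the
conventions on principals and joins explicit (section~\ref{sec:sem}), and prove
the following.
\begin{itemize}
\item Amend the semantics so that a delegation also holds whenever the
delegator says $\false$. Then derivations without groups, whose restricted
delegations have no parameters, are sound in every model. All derivations are
sound in rigid models that satisfy a condition J on joins
(theorem~\ref{thm:sound}).
\item Under the original semantics, the whole proof system is sound in a model
if and only if the model is rigid and satisfies J and a hand-off condition H
(theorem~\ref{thm:exact}). So for that semantics the hypotheses cannot be
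weakened.
\end{itemize}
A single induction gives all of these soundness claims, as well as the cases
reported as mechanized in~\cite{HC12}.

The closest earlier result is Hirsch and Clarkson's later soundness theorem for
FOCAL~\cite{HC13}, a fragment without subprincipals, groups, or restricted
delegation. Its Kripke semantics obtains hand-off by cutting each accessibility
relation down to the worlds connected to the current one, and by imposing an
extra frame condition. On that fragment, our amended semantics needs neither
device. A delegation denotes either ``the delegator says $\true$'' or ``the
delegator says $\false$,'' so both forms of hand-off follow from the identity
$\Box\Box=\Box$ that already handles the $\mathsf{says}$ rules. The two
semantics differ, so we do not reprove the FOCAL theorem itself. We take from
\cite{HC13} the notion of a compromised principal and the observation that
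everyone must speak for one; our H is a global form of their condition of that
name. The first-order part of our proof is the textbook argument~\cite{TvD}.
Our proof has not been mechanized.

\section{Syntax}

The terms and formulas are those of \nal:
\begin{align*}
\tau ::={}& x \mid f(\vec\tau) \mid \tau_1.\tau_2 \mid \grp{x}{\phi}\\
\phi ::={}& \true \mid \false \mid r(\vec\tau) \mid \tau_1=\tau_2
 \mid \phi_1\wedge\phi_2 \mid \phi_1\vee\phi_2 \mid \phi_1\imp\phi_2
 \mid \neg\phi\\
 &\mid \forall x\,\phi \mid \exists x\,\phi \mid \tau\says\phi
 \mid \tau_1\spk_\rho\tau_2
\end{align*}
Term $\tau_1.\tau_2$ is a subprincipal, and $\grp{x}{\phi}$ is a group. In
$\tau_1\spk_\rho\tau_2$, we call $\tau_2$ the \emph{delegator}. The subscript
lets us treat both kinds of delegation together. It is either empty or a
\emph{restriction} $(x:\phi)$; the latter case is written
$\tau_1\spk\tau_2\mathrel{\mathsf{on}}(x:\phi)$ in~\cite{HC12}. The free
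variables of $\phi$ other than $x$ are the \emph{parameters} of the restriction.
Groups and restrictions bind $x$. We identify expressions up to renaming of
bound variables, and substitution avoids capture.

\section{Proof System}

Figure~\ref{fig:rules} defines the judgment $\Gamma\vdash\phi$, where $\Gamma$
is a set of formulas and $\tau\says\Gamma$ abbreviates
$\{\tau\says\psi\mid\psi\in\Gamma\}$. Hand-off goes back to Lampson et
al.~\cite{LABW}. The rules are those of~\cite{HC12}, except that \rn{group-e}
is printed there without the condition $x\notin\FV(\Gamma)$. That condition is
surely intended.

\begin{figure}[tp]
\small
\emph{First-order rules}
\begin{gather*}
\Gamma,\phi\vdash\phi \qquad
\frac{\Gamma\vdash\phi}{\Gamma,\psi\vdash\phi}\qquad
\Gamma\vdash\true \qquad
\frac{\Gamma\vdash\false}{\Gamma\vdash\phi}\qquad
\frac{\Gamma\vdash\phi_1\quad\Gamma\vdash\phi_2}
     {\Gamma\vdash\phi_1\wedge\phi_2}\qquad
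\frac{\Gamma\vdash\phi_1\wedge\phi_2}{\Gamma\vdash\phi_i}\\[1ex]
\frac{\Gamma\vdash\phi_i}{\Gamma\vdash\phi_1\vee\phi_2}\qquad
\frac{\Gamma\vdash\phi_1\vee\phi_2\quad\Gamma,\phi_1\vdash\psi\quad
      \Gamma,\phi_2\vdash\psi}{\Gamma\vdash\psi}\\[1ex]
\frac{\Gamma,\phi\vdash\psi}{\Gamma\vdash\phi\imp\psi}\qquad
\frac{\Gamma\vdash\phi\quad\Gamma\vdash\phi\imp\psi}{\Gamma\vdash\psi}\qquad
\frac{\Gamma,\phi\vdash\false}{\Gamma\vdash\neg\phi}\qquad
\frac{\Gamma\vdash\phi\quad\Gamma\vdash\neg\phi}{\Gamma\vdash\false}\\[1ex]
\frac{\Gamma\vdash\phi\quad x\notin\FV(\Gamma)}
     {\Gamma\vdash\forall x\,\phi}\quad\;
\frac{\Gamma\vdash\forall x\,\phi}{\Gamma\vdash\phi[\tau/x]}\quad\;
\frac{\Gamma\vdash\phi[\tau/x]}{\Gamma\vdash\exists x\,\phi}\quad\;
\frac{\Gamma\vdash\exists x\,\phi\quad\Gamma,\phi\vdash\psi\quad
      x\notin\FV(\Gamma,\psi)}{\Gamma\vdash\psi}\\[1ex]
\Gamma\vdash\tau=\tau\qquad
\frac{\Gamma\vdash\tau_1=\tau_2}{\Gamma\vdash\tau_2=\tau_1}\qquad
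\frac{\Gamma\vdash\tau_1=\tau_2\quad\Gamma\vdash\tau_2=\tau_3}
     {\Gamma\vdash\tau_1=\tau_3}\\[1ex]
\frac{\Gamma\vdash\tau_i=\tau_i'\text{ for all }i}
     {\Gamma\vdash f(\vec\tau)=f(\vec\tau\,')}\qquad
\frac{\Gamma\vdash r(\vec\tau)\quad\Gamma\vdash\tau_i=\tau_i'\text{ for all }i}
     {\Gamma\vdash r(\vec\tau\,')}
\end{gather*}
\emph{Rules for} $\mathsf{says}$
\[
\frac{\Gamma\vdash\phi}{\tau\says\Gamma\vdash\tau\says\phi}\qquad
\frac{\tau\says\Gamma\vdash\phi}{\tau\says\Gamma\vdash\tau\says\phi}\qquad
\frac{\Gamma\vdash\tau\says\phi}{\tau\says\Gamma\vdash\tau\says\phi}
\]
\emph{Rules for delegation}
\begin{gather*}
\frac{\Gamma\vdash\tau_2\says(\tau_1\spk_\rho\tau_2)}
     {\Gamma\vdash\tau_1\spk_\rho\tau_2}\;\rn{hand-off}\qquad
\frac{\Gamma\vdash\tau_1\spk_\rho\tau_2\quad\Gamma\vdash\tau_1\says\psi}
     {\Gamma\vdash\tau_2\says\psi}\;\rn{use}\\[1ex]
\Gamma\vdash\tau\spk_\rho\tau\;\;\rn{refl}\qquad
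\frac{\Gamma\vdash\tau_1\spk_\rho\tau_2\quad\Gamma\vdash\tau_2\spk_\rho\tau_3}
     {\Gamma\vdash\tau_1\spk_\rho\tau_3}\;\rn{trans}\qquad
\Gamma\vdash\tau_1\spk\tau_1.\tau_2\;\;\rn{sub}\\[1ex]
\frac{\Gamma\vdash\phi[\tau/x]}{\Gamma\vdash\tau\spk\grp{x}{\phi}}
 \;\rn{group-i}\qquad
\frac{\Gamma,\phi\vdash x\spk\tau\quad x\notin\FV(\Gamma,\tau)}
     {\Gamma\vdash\grp{x}{\phi}\spk\tau}\;\rn{group-e}
\end{gather*}
In \rn{use}, $\psi$ is arbitrary if $\rho$ is empty, and is an instance
$\phi[\tau/x]$ if $\rho$ is $(x:\phi)$.
\caption{Derivability judgment}\label{fig:rules}
\end{figure}

\begin{example}\label{ex:side}
From $x\spk z,\true\vdash x\spk z$, the printed rule infers
$x\spk z\vdash\grp{x}{\true}\spk z$. Rules \rn{group-i} and \rn{trans} then give
$x\spk z\vdash y\spk z$. Discharge the hypothesis, generalize $x$, instantiate it
with $z$, and apply \rn{refl}. The result is $\vdash y\spk z$: everyone speaks
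for everyone.
\end{example}

Even with the side condition, groups and hand-off have a strong consequence.

\begin{example}\label{ex:belief}
Let $Z$ be a nullary relation. The following is derivable:
\begin{equation}\label{eq:belief}
\neg Z,\;\; y\says Z,\;\; z\says\false\;\;\vdash\;\; y\says\false.
\end{equation}
Call the hypotheses $\Gamma$, and let $G$ be $\grp{x}{(x\spk y)\vee Z}$. Rule
\rn{group-i} gives $\Gamma\vdash y\spk G$, so $\Gamma\vdash G\says Z$. It also
gives $Z\vdash z\spk G$, so $G\says Z\vdash G\says(z\spk G)$. By \rn{hand-off},
$\Gamma\vdash z\spk G$. Since $\neg Z\in\Gamma$, rule \rn{group-e} gives
$\Gamma\vdash G\spk y$. Now apply \rn{trans} and \rn{use}.
\end{example}

\section{Semantics}\label{sec:sem}

We recall the models of~\cite{HC12} in stages, then give the two semantics.

\paragraph*{Constructive modal models.}
There is a partially ordered set $(W,\le)$ of worlds, a set $P$ of principals,
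and a relation $A_p$ on $W$ for each $p\in P$. Write $w\to u$ if $w\le u$ or
$(w,u)\in A_p$ for some $p$. World $u$ is \emph{reachable} from $w$ if
$w\to^*u$. Each world has a domain $D_w$, relations $r_w$, functions $f_w$, and
an equivalence relation $=_w$ that they respect. These are monotonic: if
$w\to u$, then $D_w\subseteq D_u$, ${=_w}\subseteq{=_u}$, $r_w\subseteq r_u$, and
$f_w(\vec d)=_u f_u(\vec d)$ for $\vec d$ in $D_w$. With a semicolon for
left-to-right composition, the frame conditions that we use are
\[
\textbf{F2: } A_p;{\le}\subseteq{\le};A_p\qquad
\textbf{IT: } A_p;A_p\subseteq{\le};A_p\qquad
\textbf{ID: } A_p\subseteq{\le};A_p;A_p.
\]
The remaining condition, F1, is ${\ge};A_p\subseteq A_p;{\ge}$. It plays no role.

As is usual in constructive modal logic~\cite{BD,PS}, we work with the composite
$S_p=({\le};A_p)$. Conditions F2 and IT give
$S_p;S_p\subseteq{\le};A_p;A_p\subseteq S_p$, and ID gives
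$S_p\subseteq{\le};A_p;A_p\subseteq S_p;S_p$. Hence
\begin{equation}\label{eq:idem}
S_p;S_p=S_p.
\end{equation}
Principal $p$ is \emph{compromised} at $w$ if the set $S_p(w)$ of
$S_p$-successors of $w$ is empty.

\paragraph*{NAL models.}
In a NAL model, $(P,\vee,\bot)$ is a join semilattice with bottom, and
$A_{p\vee q}\subseteq A_p$. There are also functions $\sub_w:P\times D_w\to P$
with $A_{\sub_w(p,d)}\subseteq A_p$. Some details are left informal
in~\cite{HC12}. We adopt the following conventions throughout.
\begin{itemize}
\item $P\subseteq D_w$, and distinct principals are never related by $=_w$. An
individual $d$ \emph{names} the principal $\pi(d)$ to which it is equal, or
$\bot$ if there is none. It names the same principal at every world that
contains it.
\item The map $(d,e)\mapsto\sub_w(\pi(d),e)$ is one of the functions $f_w$, and
it interprets $\tau_1.\tau_2$.
\item A valuation \emph{at $w$} takes its values in $D_w$.
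\item Whenever groups are interpreted, the joins required below exist. This is
automatic if $P$ is finite or a complete lattice.
\end{itemize}

\paragraph*{NAL semantics.}
Fix a model $M$, which we omit from the notation. Figure~\ref{fig:sem} defines
the value $\mu_{w,v}(\tau)$ and the judgment $w,v\models\phi$, for $v$ a
valuation at $w$. It uses the following relation on principals, which comes from
Abadi et al.~\cite{ABLP} and, for restrictions, from Howell~\cite{Howell}:
\[
p\sqsubseteq_\rho q\quad\text{iff}\quad
\text{for each $(a,b)\in A_q$ there is $(a,c)\in A_p$ with $b\equiv^a_\rho c$.}
\]
If $\rho$ is empty, then $\equiv^a_\rho$ is the identity, so $p\sqsubseteq q$
means $A_q\subseteq A_p$. If $\rho$ is $(x:\phi)$, then $b\equiv^a_\rho c$ means
that, for every $d\in D_a$,
\[
(b,v[d/x]\models\phi\text{ for all $v$ at $b$})\iff
(c,v[d/x]\models\phi\text{ for all $v$ at $c$}).
\]
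In both cases $\equiv^a_\rho$ is an equivalence relation on the successors of
$a$. So $\sqsubseteq_\rho$ is a preorder that contains $\sqsubseteq$.

The \emph{amended} semantics includes the boxed disjunct in
figure~\ref{fig:sem}. The \emph{original} semantics of~\cite{HC12} omits it.
Definitions and lemmas apply to either semantics. A judgment $\Gamma\vdash\phi$
is \emph{valid in $M$} if $w,v\models\phi$ whenever $w,v\models\psi$ for all
$\psi\in\Gamma$.

\begin{figure}[t]
\begin{gather*}
\mu_{w,v}(x)=v(x)\qquad
\mu_{w,v}(f(\vec\tau))=f_w(\mu_{w,v}(\vec\tau))\\
\mu_{w,v}(\grp{x}{\phi})=\textstyle\bigvee\{p\in P\mid w,v[p/x]\models\phi\}
\end{gather*}
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{lcl}
w,v\models\true && \text{always}\\
w,v\models\false && \text{never}\\
w,v\models r(\vec\tau) &\text{iff}& \mu_{w,v}(\vec\tau)\in r_w\\
w,v\models\tau_1=\tau_2 &\text{iff}& \mu_{w,v}(\tau_1)=_w\mu_{w,v}(\tau_2)\\
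w,v\models\phi\wedge\psi &\text{iff}& w,v\models\phi\text{ and }w,v\models\psi\\
w,v\models\phi\vee\psi &\text{iff}& w,v\models\phi\text{ or }w,v\models\psi\\
w,v\models\phi\imp\psi &\text{iff}&
  u,v\models\phi\text{ implies }u,v\models\psi\text{, for all }u\ge w\\
w,v\models\neg\phi &\text{iff}& u,v\not\models\phi\text{ for all }u\ge w\\
w,v\models\forall x\,\phi &\text{iff}&
  u,v[d/x]\models\phi\text{ for all }u\ge w\text{ and }d\in D_u\\
w,v\models\exists x\,\phi &\text{iff}&
  w,v[d/x]\models\phi\text{ for some }d\in D_w\\
w,v\models\tau_1\says\phi &\text{iff}&
  u,v\models\phi\text{ for all }u\in S_{p_1}(w)\\
w,v\models\tau_1\spk_\rho\tau_2 &\text{iff}&
  p_1\sqsubseteq_\rho p_2\;\;\fbox{or $p_2$ is compromised at $w$}
\end{array}
\]
\caption{Interpretation function and validity judgment, where
$p_i=\pi(\mu_{w,v}(\tau_i))$}\label{fig:sem}
\end{figure}

\paragraph*{Conditions on models.}
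A term $\tau$ is \emph{rigid} if $\mu_{w,v}(\tau)=_u\mu_{u,v}(\tau)$ whenever
$w\to u$ and $v$ is a valuation at $w$. The equation then holds for all $u$
reachable from $w$, so $\tau$ names one principal at all those worlds. Terms
without groups are rigid, by induction and monotonicity. The \emph{members} of
$\grp{x}{\phi}$ at $w,v$ are the principals whose join is its value. Our three
conditions are as follows; the first is the axiom of~\cite{HC12}.
\begin{itemize}
\item \textbf{Rigidity.} Every term is rigid.
\item \textbf{H.} If $q$ is compromised at some world, then $p\sqsubseteq q$ for
all $p$.
\item \textbf{J.} If $X$ is the set of members of some group at some $w,v$, and
$p\sqsubseteq q$ for all $p\in X$, then $\bigvee X\sqsubseteq q$.
\end{itemize}
For instance, J holds if $A_{\bigvee X}=\bigcap_{p\in X}A_p$ for nonempty $X$.

\begin{example}\label{ex:counter}
Here are four counterexamples to the soundness theorem of~\cite{HC12}. In each,
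$\le$ and $=_w$ are identities, $D_w=P$, and $\sub_w(p,d)=p$. Other functions are
constantly $\bot$, and unmentioned relations are empty. Each $A_p$ is transitive
and each of its edges ends at a loop, so the frame conditions hold. In (a)--(c),
$W=\{w,u\}$ and $P=\{\bot,\top\}$. Parts (b)--(d) apply to both semantics.
\begin{enumerate}
\item[(a)] \emph{Hand-off.} Let $A_\bot=\{(u,u)\}$ and $A_\top=\emptyset$. This
model is rigid, since its only edges are loops. With $v(y)=\top$ and $v(z)=\bot$,
formula $z\says(y\spk z)$ holds vacuously at $w$. But $y\spk z$ fails in the
original semantics.
\item[(b)] \emph{Groups that are not rigid.} Let $A_\bot=\{(w,u),(u,u)\}$ and
$A_\top=\emptyset$, and let $Z$ hold only at $u$. Then \eqref{eq:belief} fails at
$w$ with $v(y)=\bot$ and $v(z)=\top$. That judgment mentions neither groups nor
delegation. So no change to their semantics can make the whole proof system
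sound in all NAL models.
\item[(c)] \emph{Parameters.} Let $A_\top=\{(w,u),(u,u)\}$,
$A_\bot=A_\top\cup\{(w,w)\}$, $r_w=\emptyset$, and $r_u=\{\top\}$. At neither
world does $r(y)$ hold for all valuations, so $\top\sqsubseteq_\rho\bot$ for
$\rho=(x:r(y))$. With $v(y)=\top$ and $v(z)=\bot$, both $y\spk_\rho z$ and
$y\says r(y)$ hold at $w$, but $z\says r(y)$ does not.
\item[(d)] \emph{Joins.} Take one world, and let $P$ be the four-element Boolean
lattice. Let $A_\top$ be empty and each other $A_p$ be the loop. If $r$ holds of
just the two atoms and $v(z)=\bot$, then $\forall x\,(r(x)\imp x\spk z)$ holds,
but its consequence $\grp{x}{r(x)}\spk z$ does not.
\end{enumerate}
\end{example}

\section{Soundness}

Each hypothesis of the corrected theorem excludes one of those counterexamples.
Call an expression or derivation \emph{admissible} in $M$ if
\begin{itemize}
\item every term in it is rigid, including nested terms and terms used for
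instantiation, and
\item either $M$ is rigid or no restriction in it has parameters.
\end{itemize}

\begin{theorem}[Soundness]\label{thm:sound}
Let $\Gamma\vdash\phi$ have a derivation that is admissible in a NAL model $M$.
If the derivation uses \rn{group-e}, assume that $M$ satisfies J. Then
$\Gamma\vdash\phi$ is valid in $M$ under the amended semantics. The same
statement holds for the original semantics, provided that $M$ satisfies H or the
derivation does not use \rn{hand-off}.
\end{theorem}

A derivation without groups or parameters is admissible in every model, and
every derivation is admissible in a rigid model. The proof uses three lemmas.
The second is needed only for restrictions with parameters.

\begin{lemma}\label{lem:val}
If $v(y)=_w v'(y)$ for all free variables $y$ of a formula or term, then at $w$
the two valuations give it the same truth value, or values related by $=_w$.
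\end{lemma}

\begin{proof}
Use simultaneous induction on terms and formulas. The hypothesis passes to
reachable worlds, and it survives updating both valuations with the same
individual. Functions, relations, and $\pi$ respect equality. A group has the
same members under both valuations, and $\sqsubseteq_\rho$ does not depend on the
valuation. So each clause of figure~\ref{fig:sem} gives matching results.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $M$ be rigid.
\begin{enumerate}
\item[(a)] If $P\ne\{\bot\}$, $w\to u$, and $v$ is a valuation at $w$, then
$w,v\models\phi$ iff $u,v\models\phi$.
\item[(b)] The relation $\sqsubseteq_{(x:\phi)}$ does not depend on $(x:\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $p\ne\bot$ and fresh variables $y,z$. By lemma~\ref{lem:val}, we may
assume $v(z)=p$. The group $\grp{y}{y=z\wedge\phi}$ has value $p$ where $\phi$
holds and $\bot$ where it does not. Its values at $w$ and $u$ are equal.

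(b) If $P=\{\bot\}$, this follows from reflexivity. Otherwise, by (a),
$\neg\phi$ holds exactly where $\phi$ fails. Let $\vec y$ list the parameters,
and let $a\to b$ and $d\in D_a$. Then $b,v[d/x]\models\phi$ for all $v$ iff
$\exists\vec y\,\neg\phi$ fails at $b$ when $x$ denotes $d$. By (a), that happens
iff it fails at $a$. So all successors of $a$ are related by
$\equiv^a_{(x:\phi)}$, whatever $\phi$ is.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\phi$ be admissible.
\begin{enumerate}
\item[(a)] If $w\le u$ and $w,v\models\phi$, then $u,v\models\phi$.
\item[(b)] If $\tau$ is rigid and $d=_w\mu_{w,v}(\tau)$, then
$w,v\models\phi[\tau/x]$ iff $w,v[d/x]\models\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $\phi$. Atoms follow from rigidity and monotonicity;
$\wedge$, $\vee$, and $\exists$ from the induction hypothesis; and $\imp$,
$\neg$, and $\forall$ from transitivity of $\le$. For $\mathsf{says}$ and
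delegation, the principals named at $w$ and $u$ are the same, and
$S_p(u)\subseteq S_p(w)$.

(b) Use induction, proving at the same time that
$\mu_{w,v}(\sigma[\tau/x])=_w\mu_{w,v[d/x]}(\sigma)$ for admissible terms
$\sigma$. The case $\sigma=x$ is the hypothesis on $d$. That hypothesis passes to
reachable worlds because $\tau$ is rigid. By lemma~\ref{lem:val}, it survives
updating a bound variable, chosen distinct from $x$ and not free in $\tau$. So
the induction hypothesis applies to every subexpression that a clause of
figure~\ref{fig:sem} evaluates, and the results match as in lemma~\ref{lem:val}.
It remains to see that the substitution leaves $\sqsubseteq_\rho$ unchanged.
Either $\rho$ has no parameters and is itself unchanged, or
lemma~\ref{lem:rigid}(b) applies.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:sound}]
Under H, the boxed disjunct implies $p_1\sqsubseteq_\rho p_2$, so the two
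semantics coincide by induction on expressions. Hence \rn{hand-off} needs to be
checked only for the amended semantics. We check the other rules for both.

Use induction on the derivation. Assume that the premises of the last rule are
valid, and fix $w,v$ satisfying the hypotheses of its conclusion.

\smallskip\noindent\emph{First-order rules.}
The two structural rules, the rules for $\true$, $\false$, $\wedge$, and $\vee$,
and the eliminations of $\imp$ and $\neg$ follow by reading their clauses at $w$.
The equality rules hold because $=_w$ is a congruence. For the introductions of
$\imp$, $\neg$, and $\forall$, lemma~\ref{lem:sub}(a) carries $\Gamma$ to each
$u\ge w$, where the premise applies; for $\forall$, we first use
lemma~\ref{lem:val} to change the value of $x$. For $\exists$-elimination, apply
the second premise at $w,v[d/x]$, where $d$ is the witness, and use
lemma~\ref{lem:val} on $\Gamma$ and $\psi$. Lemma~\ref{lem:sub}(b) gives
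$\forall$-elimination and $\exists$-introduction.

\smallskip\noindent\emph{Says and hand-off.}
Let $U$ be the set of worlds reachable from $w$. Let $|\phi|$ and $|\Gamma|$ be
the subsets of $U$ on which $\phi$, respectively all of $\Gamma$, holds under
$v$. Let $q$ be the principal named by the speaker $\tau$, which is the same
throughout $U$. Put $\Box X=\{u\in U\mid S_q(u)\subseteq X\}$. Then $\Box$ is
monotone, $|\tau\says\phi|=\Box|\phi|$, and $|\tau\says\Gamma|=\Box|\Gamma|$.
By \eqref{eq:idem}, $\Box\Box=\Box$. The premises of the three $\mathsf{says}$
rules give, respectively,
\[
|\Gamma|\subseteq|\phi|,\qquad
\Box|\Gamma|\subseteq|\phi|,\qquad
|\Gamma|\subseteq\Box|\phi|.
\]
Applying $\Box$ to any of these yields the conclusion
$\Box|\Gamma|\subseteq\Box|\phi|$.

In \rn{hand-off}, the speaker is $\tau_2$. The set $|\tau_1\spk_\rho\tau_2|$ is
either $U=\Box U$ or $\Box\emptyset$. Both are fixed by $\Box$, so the premise
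and conclusion hold at the same worlds of $U$.

\smallskip\noindent\emph{Rules that introduce delegations.}
Rule \rn{refl} holds because $\sqsubseteq_\rho$ is reflexive, and \rn{sub}
because $p\sqsubseteq\sub_w(p,d)$. For \rn{group-i}, let $\tau$ name $p$ and let
the group have value $g$. Either $p=\bot$, or $p=_w\mu_{w,v}(\tau)$ and $p$ is a
member by lemma~\ref{lem:sub}(b). Either way $p\vee g=g$, so $p\sqsubseteq g$.

\smallskip\noindent\emph{Rules that use delegations.}
Let $\tau_i$ name $p_i$ at $w,v$. Let $q$ be $p_3$ in \rn{trans}, the principal
named by $\tau$ in \rn{group-e}, and $p_2$ in \rn{use}. If the semantics is
amended and $q$ is compromised at $w$, each conclusion holds at once. Set that
case aside. A delegation by $q$ that holds at $w$ then gives the corresponding
instance of $\sqsubseteq_\rho$.

For \rn{trans}, we thus have $p_2\sqsubseteq_\rho p_3$. Any world with an
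$A_{p_3}$-successor has an $A_{p_2}$-successor, so $p_2$ is compromised at $w$
only if $p_3$ is. The first premise therefore gives $p_1\sqsubseteq_\rho p_2$,
and $p_1\sqsubseteq_\rho p_3$ follows.

For \rn{group-e}, let $p$ be a member. By the side condition and
lemma~\ref{lem:val}, the premise applies at $w,v[p/x]$, where $\tau$ still names
$q$. So $p\sqsubseteq q$ for every member $p$, and J gives the conclusion.

For \rn{use}, let $w\le a$ and $(a,b)\in A_{p_2}$. Choose $(a,c)\in A_{p_1}$ with
$b\equiv^a_\rho c$. The second premise gives $c,v\models\psi$, and we need
$b,v\models\psi$. If $\rho$ is empty or $P=\{\bot\}$, we can take $c=b$.
Otherwise, if $M$ is rigid, lemma~\ref{lem:rigid}(a) carries $\psi$ from $c$ to
$a$ to $b$. In the remaining case, $\rho=(x:\phi)$ has no parameters and $\psi$
is $\phi[\tau/x]$. Put $d=\mu_{w,v}(\tau)\in D_a$. By lemma~\ref{lem:val}, the
quantifiers over valuations in $\equiv^a_\rho$ are vacuous, so $b$ and $c$ agree
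on $\phi$ under $v[d/x]$. By rigidity of $\tau$ and lemma~\ref{lem:sub}(b), they
agree on $\psi$ under $v$.
\end{proof}

For the whole logic under its original semantics, nothing stronger is true.

\begin{theorem}[Exactness]\label{thm:exact}
Under the original semantics, all derivable judgments are valid in a NAL model
$M$ iff $M$ is rigid and satisfies H and J. With \rn{group-e} as printed
in~\cite{HC12}, they are all valid iff $M$ is rigid and all the relations $A_p$
are equal.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sound} shows that the three conditions suffice. Conversely,
suppose that all derivable judgments are valid.

For H, evaluate $z\says(y\spk z)\vdash y\spk z$ with $v(y)=p$ and $v(z)=q$, at a
world where $q$ is compromised.

For rigidity, take $y,z$ not free in $\tau$. From $\vdash\tau=\tau$ we derive
\[
\vdash\exists y\,\bigl((\true\imp y=\tau)\wedge(z\says y=\tau)\bigr),
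\]
using $\tau$ as the witness. Evaluate this at $w,v$ with $v(z)=p$. There is then
a $d\in D_w$ such that $d=_u\mu_{u,v}(\tau)$ whenever $w\le u$ or $(w,u)\in A_p$.
This includes $u=w$, so $\mu_{w,v}(\tau)=_u\mu_{u,v}(\tau)$ for all such $u$. By
lemma~\ref{lem:val}, the choice of $v(z)$ does not affect this equation.

Condition J is trivial if $P=\{\bot\}$. Otherwise, suppose $p\sqsubseteq q$ for
all members $p$ of $\grp{x}{\phi}$ at $w,v$, and let $v(z)=q$ with $z$ fresh. If
$u\ge w$ and $u,v[d/x]\models\phi$, then $\pi(d)$ is $\bot$ or a member at $w,v$,
by lemmas~\ref{lem:val} and~\ref{lem:rigid}(a). In both cases
$\pi(d)\sqsubseteq q$. So $w,v$ satisfies the hypothesis of the derivable
judgment $\forall x\,(\phi\imp x\spk z)\vdash\grp{x}{\phi}\spk z$, whose
conclusion is what J requires.

Finally, consider the printed rule. Rigidity is still necessary, and
example~\ref{ex:side} forces all $A_p$ to be equal. If they are equal, then H
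holds and every delegation is true. So in a rigid model, the induction for
theorem~\ref{thm:sound} goes through without the side condition.
\end{proof}

Hirsch and Clarkson ask whether their rigidity axiom can be discharged for
groups. It cannot: in example~\ref{ex:counter}(b), the group $\grp{x}{Z}$ has
value $\bot$ at $w$ and $\top$ at $u$. Indeed, by lemma~\ref{lem:rigid}(a), a
rigid model with two or more principals validates Unit,
$\phi\imp(\tau\says\phi)$, which \nal\ was designed to avoid. Their claim that
Unit is not derivable is nonetheless correct. Delete $\top$ from
example~\ref{ex:counter}(b). The resulting model has one individual, so it meets
all the conditions of theorem~\ref{thm:exact}, and
$\neg Z\imp(y\says\neg Z)$ fails at $w$.

\end{document}
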